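# The Longstaff–Schwartz algorithm for multi-asset Lévy models: Truncation and the exact speed of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the price error of the Longstaff–Schwartz algorithm depends on the truncation intervals, the degree $K$ of the regression polynomials and the number $N$ of paths. The setting is a class of $d$-asset exponential Lévy models with power tails, which contains the geometric Meixner model. This answers a question of Gerhold [*Ann. Appl. Probab.* **21** (2011) 589–608]. If $p$ and $-p'$ are the critical moment orders of the assets, then, with the best degree and truncation, accuracy $\varepsilon$ for all bounded payoffs requires
$$N=\varepsilon^{-d/(2p')-\max\{2,\,1+d/(2p)\}+o(1)}$$
paths, and this number suffices. Thus the tails cause a curse of dimensionality, although the continuation values are smooth. Without truncation, the algorithm with $K=N^\kappa$ converges if $1/(d+2p)<\kappa<1/d$ and fails for smaller $\kappa$. Polynomials in the log-prices attain the Monte Carlo exponent in every dimension.

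## 1. Introduction

Bermudan options on several assets are mostly priced by the regression method of Longstaff and Schwartz [9]. Its user chooses the number $N$ of simulated paths and the degree $K$ of the regression polynomials. Since asset prices are unbounded, there is a third decision to make, namely whether and where to cut off the state space.

Clément, Lamberton and Protter [3] proved convergence as $N\to\infty$ for a fixed basis. Stentoft [13] let $K$ grow polynomially in $N$, after discarding the samples outside a fixed bounded set. For (geometric) Brownian motion without truncation, Glasserman and Yu [7] found that $N$ must grow at least exponentially in $K$, if the exact Gram matrix is used and the payoff may be any polynomial of degree $K$. Gerhold [6] carried both analyses over to Lévy models, and ended by asking how the size of the truncation intervals affects the speed of convergence of the prices. He also noted that the moment method of [7] cannot handle polynomials in the asset price in the geometric Meixner model, whose high moments are infinite.

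The general error estimates of Egloff [5] and Zanger [16, 17] consist of a sampling term and an approximation term. Belomestny [1] obtained rates for local polynomial regression on a bounded state space, and minimax lower bounds over classes of models. On a fixed box with smooth continuation values, such results give rates arbitrarily close to $N^{-1/2}$ in any dimension. But the box has to grow if the true price is to be reached. To our knowledge, matching upper and lower bounds for the price have not been available in this situation.

We provide them here for multi-asset Lévy models with power tails. Suppose that each asset has critical moment orders $p$ and $-p'$ and is truncated to $[a,b]$. Put
$$R=\min\{b,\ (N/K^d)^{1/p}\}.$$
If $K^2$ is polynomially larger than $R/a$, then the worst-case price error is, up to a factor $N^{o(1)}$,
$$R^{-p}+a^{p'}+(K^2/R)^{d/4}N^{-1/2}. \tag{1.1}$$
If $K^2$ is polynomially smaller than $R$, the prices do not converge. The second entry in the definition of $R$ shows that least squares truncates by itself. It can interpolate roughly the $K^d$ largest samples, and it fits the others as if these were absent. In one variable, a related saturation effect is known for discrete orthogonal polynomials (Rakhmanov [11]). That heavy tails obstruct polynomial approximation is also known; see, e.g., Bun and Steinke [2].

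Section 2 describes the algorithm, bounds its error by leverage scores and treats two cases of fast convergence. The main theorem and its consequences are stated in Section 3. Section 4 contains two results on polynomials at a heavy-tailed sample, which take the place of moment estimates. The lower bounds, for which a single regression suffices, are proved in Section 5, and the multi-period upper bounds in Section 6.

## 2. The algorithm and fast convergence

Let $X$ be a $d$-dimensional Lévy process and $S_t=\exp(X_t)$, where $\exp$ and $\log$ act on vectors coordinatewise.

**Assumption A** (Smoothness and integrability). For each $t>0$, the law of $X_t$ has a $C^\infty$ density $f_t$ whose partial derivatives are all integrable, and $\mathbf E[e^{\eta|X_t|}]<\infty$ for some $\eta>0$.

The exercise dates are $0=t_0<\dots<t_m$, with $m\ge2$. The discounted payoffs $h_n$ are Borel functions with values in $[0,1]$. As usual, $C_m=0$ and
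$$V_n=\max\{h_n,C_n\},\qquad C_n(x)=\mathbf E[V_{n+1}(S_{t_{n+1}})\mid S_{t_n}=x].$$
We write $V_0$ for the price $V_0(S_0)$.

Let $\mathcal P_K$ be the space of polynomials in $d$ variables of total degree at most $K\geq1$, and suppose that $D=\dim\mathcal P_K\le N$. Fix a truncation box
$$I=\prod_{j=1}^d[a_j,b_j],\qquad 0\le a_j\le1\le b_j\le\infty .$$
Points of $I$ are called *retained*. The algorithm starts with $\tau_m=m$ and performs the following steps for $n=m-1,\dots,1$.

1. Simulate $N$ new paths. Let $x^{(i)}$ be the state of path $i$ at $t_n$, and $Y^{(i)}$ the payoff that the rule $\tau_{n+1}$ collects on it.
2. Let $\hat Q_n\in\mathcal P_K$ minimize $\sum_{i:\,x^{(i)}\in I}(Y^{(i)}-Q(x^{(i)}))^2$. If the minimizer is not unique, call the regression *singular* and set $\hat Q_n=0$. Put $\hat C_n=\mathbf 1_I\hat Q_n$.
3. Let $\tau_n=n$ if $h_n(S_{t_n})\ge\hat C_n(S_{t_n})$, and $\tau_n=\tau_{n+1}$ otherwise.

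Finally, $\hat V_0$ is the maximum of $h_0(S_0)$ and the average payoff of $\tau_1$ on $N$ further paths. This is ordinary least squares with the truncation of [6, Section 2], and with new paths at each date as in [7] and [6, Section 3]. We study
$$\mathcal E_N=\sup_{h_0,\dots,h_m}\mathbf E|\hat V_0-V_0| .$$

Throughout, $N$ is large, and "with high probability" means with probability $1-O(1/N)$. The letters $c,c_\nu$ denote positive constants that do not depend on $N$ or on the payoffs.

Fix a date $t_n$, add an independent copy $x^{(0)}$ of $S_{t_n}$ to the sample, and put $y^{(i)}=\log x^{(i)}$. For a function $G$, let $[G]=((\mathbf 1_IG)(x^{(i)}))_{0\le i\le N}$. Let $H$ be the orthogonal projection of $\mathbb R^{N+1}$ onto $\mathcal L=\{[Q]:Q\in\mathcal P_K\}$. The leverage of the new point is
$$H_{00}=\max\{v_0^2:\ v\in\mathcal L,\ |v|\le1\}.\tag{2.1}$$
If the regression is not singular, then $H_{00}<1$ and
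$$(1-H_{00})\,\hat C_n(x^{(0)})=\sum_{i\ge1}H_{0i}Y^{(i)},\qquad \sum_{i\ge1}H_{0i}^2=H_{00}(1-H_{00}).\tag{2.2}$$
Indeed, adding the observation $(x^{(0)},\hat C_n(x^{(0)}))$ does not change the fit, and $H^2=H$. This classical leave-one-out identity was applied to the Longstaff–Schwartz algorithm by Woo, Liu and Choi [15]. We combine it with exchangeability, as Mourtada [10] does for linear regression.

Let $\mathcal G_n$ be the set of functions $g(x)=\mathbf E[W(S_{t_{n+1}})\mid S_{t_n}=x]$ with $W$ Borel and $0\le W\le1$. By Assumption A, each partial derivative of $y\mapsto g(e^y)$ is bounded, uniformly in $g\in\mathcal G_n$.

**Lemma 1.** *If Assumption A holds and $D\le N/4$, then*
$$\mathcal E_N\le cN^{-1/2}+c\sum_{n=1}^{m-1}\Big(\mathbf P[x^{(0)}\notin I]+\mathbf E\sqrt{H_{00}}+\sup_{g\in\mathcal G_n}\Big(\frac{\mathbf E\operatorname{dist}([g],\mathcal L)^2}{N+1}\Big)^{1/2}\Big),$$
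*where the $n$th summand refers to the date $t_n$.*

*Proof.* Given the regressions, let $W_n(x)$ be the expected payoff of $\tau_n$ from $S_{t_n}=x$, and let $g_n\in\mathcal G_n$ be the conditional expectation of $W_{n+1}$. Then $W_n=h_n$ where $h_n\ge\hat C_n$, and $W_n=g_n$ elsewhere. A wrong choice between $h_n$ and $g_n$ occurs only if $h_n$ lies between $g_n$ and $\hat C_n$. Since $g_n\le C_n$, we get
$$0\le V_n-W_n\le C_n-g_n+\min\{|\hat C_n-g_n|,1\}$$
(cf. [5, 16]). Taking expectations and iterating yields
$$\mathbf E|\hat V_0-V_0|\le N^{-1/2}+\sum_{n=1}^{m-1}\mathbf E\min\{|\hat C_n-g_n|(x^{(0)}),1\}.$$

We may assume that $\mathbf P[x^{(0)}\in I]\ge1/2$. With high probability, at least $D$ of the $N$ points are then retained. As they have a density, the regression is almost surely nonsingular in this case.

Condition on the later regressions and on all $x^{(i)}$. The variables $\xi_i=Y^{(i)}-g_n(x^{(i)})$ are independent, centered and bounded by $1$. If $x^{(0)}\in I$, then (2.2) gives
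$$(1-H_{00})(\hat C_n-g_n)(x^{(0)})=\sum_{i\ge1}H_{0i}\xi_i-r_0,\qquad r=[g_n]-H[g_n].$$
Hence the conditional expectation of $\min\{|\hat C_n-g_n|(x^{(0)}),1\}$ is at most $2\sqrt{H_{00}}+2|r_0|$; for $H_{00}>1/2$ this is trivial. Finally, $g_n$ is independent of the points $x^{(i)}$, so that $\mathbf E[r_0^2]=\mathbf E|r|^2/(N+1)$ by exchangeability. ∎

To bound the distance we use Jackson's theorem [14]. If $|\partial^\nu F|\le c_\nu M^{|\nu|}$ on $[-1,1]^d$ for all multi-indices $\nu$, where $M\ge1$, then for every fixed $l$ the function $F$ is within $c(M/k)^l$ of $\mathcal P_k$ in the supremum norm.

Suppose now that $0<\delta_j\le1\le R_j$, and that a function $G$ satisfies
$$|\partial_u^\nu\, G(u_1^2,\dots,u_d^2)|\le c_\nu\prod_j\delta_j^{-\nu_j/2},\qquad u\in\mathbb R^d,\tag{2.3}$$
for all $\nu$. Apply Jackson's theorem to $G(R_1u_1^2,\dots,R_du_d^2)$ and symmetrize in each $u_j$. This gives $Q\in\mathcal P_k$ with
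$$|G-Q|\le c(M/k)^l\ \text{ on }\prod_j[0,R_j],\qquad M=\max_j\sqrt{R_j/\delta_j}.\tag{2.4}$$
Let $\chi$ be smooth and increasing, with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. By the chain rule, (2.3) holds uniformly in $g\in\mathcal G_n$ for
$$G(x)=g(x)\prod_j\chi(x_j/\delta_j).\tag{2.5}$$

**Theorem 2.** *Let Assumption A hold and $K=N^{\kappa+o(1)}$ with $0<\kappa<1/d$. Suppose that either*

(a) *all positive and negative moments of the assets are finite, and $b_j=1/a_j=N^{\kappa/2}$; or*

(b) *there is no truncation, and the regressors are the polynomials of degree at most $K$ in $\log x$.*

*Then $\mathcal E_N\le N^{-(1-d\kappa)/2+o(1)}$.*

*Proof.* Lemma 1 and its proof are valid for both bases, and $\mathbf E H_{00}\le D/(N+1)$ by exchangeability. In case (a), we have $\mathbf P[x^{(0)}\notin I]=O(1/N)$. Moreover, (2.4) and (2.5) with $\delta_j=a_j$ and $R_j=b_j$ approximate $g$ on $I$ within $1/N$. In case (b), all $y^{(i)}$ lie in $[-c\log N,c\log N]^d$ with high probability, and there Jackson's theorem approximates $g(e^y)$ within $1/N$. On the exceptional event we use $\operatorname{dist}([g],\mathcal L)^2\le N+1$. ∎

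Since $\kappa$ can be small, the Monte Carlo exponent $1/2$ is reached in both cases. The logarithmic basis in (b) is the one that Gerhold [6] proposed for the geometric Meixner model. There is no conflict with the negative results of [6, 7], which concern the exact Gram matrix and unbounded payoffs that vary with $K$.

## 3. Power tails and slow convergence

From now on the regressors are polynomials in the prices, and the prices have power tails.

**Assumption B** (Power tails). There are $p_j,p_j'\in(0,\infty)$ with the following property. Put $w_j(s)=p_js^++p_j's^-$. For all $t>0$ and $\eta\in(0,1)$ there is $c$ such that, for all $y,z\in\mathbb R^d$,
$$f_t(y)\le c\exp\big(-(1-\eta)\max_jw_j(y_j)\big),\tag{3.1}$$
$$f_t(y+z)\ge c^{-1}f_t(y)\exp\Big(-(1+\eta)\sum_jw_j(z_j)\Big).\tag{3.2}$$

In particular, $f_t$ is positive, and its values on any unit cube are comparable. By integration, the marginal densities are bounded, and
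$$\mathbf P[S_{t,j}>s]=s^{-p_j+o(1)},\qquad \mathbf P[S_{t,j}<1/s]=s^{-p_j'+o(1)},\qquad s\to\infty.\tag{3.3}$$

The Meixner and normal inverse Gaussian processes [12] satisfy both assumptions. Their characteristic functions are Schwartz functions, and their densities are comparable to a power of $1+|y|$ times $e^{-w(y)}$. For the Meixner process with scale $A$ and skewness parameter $B$, we have $p=(\pi-B)/A$ and $p'=(\pi+B)/A$.

The assumptions are inherited by vectors of independent such processes. They also persist if we add any independent $d$-dimensional Lévy process $Z$ with $\mathbf E[e^{(1-\eta)w_j(Z_{t,j})}]<\infty$ for all $j$ and $\eta\in(0,1)$. Indeed, (3.2) survives every convolution, and (3.1) survives because $w_j$ is subadditive. Thus correlated Brownian parts and common jump factors are allowed.

We let $K$ and $I$ depend on $N$ and suppose that
$$\frac{\log K}{\log N}\to\kappa\in[0,1/d],\qquad \frac{\log(1/a_j)}{\log N}\to\alpha_j\in[0,\infty],\qquad\frac{\log b_j}{\log N}\to\beta_j\in[0,\infty].$$
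Every choice of parameters has a subsequence of this kind. Define
$$\rho_j=\min\Big\{\beta_j,\frac{1-d\kappa}{p_j}\Big\},\qquad \lambda_j=2\kappa-\rho_j .$$
Here $N^{\rho_j}$ is the effective upper truncation level of asset $j$, and $N^{-\lambda_j}$ is the smallest price that the regression resolves. Put
$$\gamma_0=\min_j\min\{p_j\rho_j,\ p_j'\alpha_j\},\qquad 
\gamma=\min\Big\{\gamma_0,\ \min_jp_j'\lambda_j,\ \frac12-\frac14\sum_j\lambda_j\Big\}.$$
The last entry is nonnegative, since $\sum_j\lambda_j\le2d\kappa\le2$.

**Theorem 3.** *Suppose that Assumptions A and B hold.*

(i) *If $\lambda_j<0$ for some $j$, then $\liminf_N\mathcal E_N>0$.*

(ii) *If $\lambda_j>\alpha_j$ for all $j$, then $\mathcal E_N=N^{-\gamma+o(1)}$.*

(iii) *More generally, if $\lambda_j\ge0$ for all $j$, then*
$$N^{-\gamma-o(1)}\le\mathcal E_N\le N^{-\gamma'+o(1)},\qquad \gamma'=\min\Big\{\gamma,\ \min_{j:\,\lambda_j\le\alpha_j}\frac{p_j'\lambda_j}{2}\Big\}.$$

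For equal tail exponents and equal intervals, part (ii) is formula (1.1). The lower bounds are attained by explicit options with smooth payoffs, and two fixed options suffice in (i).

**Corollary 4.** *Let Assumptions A and B hold, put $p=\min_jp_j$, and do not truncate. If $1/(d+2p)<\kappa<1/d$, then $\mathcal E_N\to0$ at a polynomial rate. If $\kappa<1/(d+2p)$, or if $\liminf D/N>0$, then $\liminf\mathcal E_N>0$.*

*Proof.* Here $\min_j\lambda_j=2\kappa-(1-d\kappa)/p$, which has the sign of $\kappa-1/(d+2p)$. Apply Theorem 3 and, for the last case, inequality (5.4) below. ∎

So the untruncated algorithm converges although the entries of the population Gram matrix are not all finite. It fails, however, if there are too *many* paths for the degree. In particular, it fails whenever $K$ grows only logarithmically.

Theorem 3 also determines the best possible choice of the parameters. We state the result for equal tail exponents.

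**Corollary 5.** *Let Assumptions A and B hold with $p_j=p$ and $p_j'=p'$. Then*
$$\inf_{K,I}\mathcal E_N=N^{-\gamma^*+o(1)},\qquad \frac1{\gamma^*}=\frac d{2p'}+\max\Big\{2,\ 1+\frac d{2p}\Big\}.$$
*The exponent is the same if the infimum is restricted to boxes with all $b_j=\infty$.*

*Proof.* For the lower bound we pass to subsequences. By (i), we may assume that all $\lambda_j\geq0$. The definition of $\gamma$ gives $\rho_j\ge\gamma/p$ and $\lambda_j\ge\gamma/p'$, so that $2\kappa\ge\gamma(1/p+1/p')$. Therefore
$$\gamma\le1-d\kappa\le1-\frac{d\gamma}2\Big(\frac1p+\frac1{p'}\Big),\qquad \gamma\le\frac12-\frac{d\gamma}{4p'} .$$
Together, these inequalities say that $\gamma\le\gamma^*$.

Conversely, take $\alpha_j=\gamma^*/p'$ and $\beta_j=\infty$. Choose $\kappa$ such that $\lambda_j=\alpha_j+\eta$, with $\eta>0$ small. Then
$$p\rho_j=\frac{1-d\lambda_j/2}{1+d/(2p)}\ge\gamma^*-O(\eta),\qquad \frac12-\frac{d\lambda_j}4\ge\gamma^*-O(\eta).$$
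Apply (ii) and let $\eta\to0$. ∎

The same computation shows that the choice $\alpha_j=\gamma^*/p'$, $\beta_j=\gamma^*/p$ and $2\kappa=\alpha_j+\beta_j+\eta$ is optimal in the limit $\eta\to0$. For a target accuracy $\varepsilon$, this means truncating to $[\varepsilon^{1/p'},\varepsilon^{-1/p}]$ and taking $K$ somewhat larger than $\sqrt{b/a}$. Table 1 collects the resulting path counts. For $p=12$ and $p'=4$, say, the exponent $1/\gamma^*$ equals $2.125$ for one asset, $3$ for eight assets and $5$ for twenty-four.

**Table 1.** Number of paths for accuracy $\varepsilon$, up to a factor $\varepsilon^{o(1)}$

| Model | Polynomials in | #Paths |
|---|---|---|
| All moments finite (Black–Scholes, Merton) | prices | $\varepsilon^{-2}$ |
| Power tails | log-prices | $\varepsilon^{-2}$ |
| Power tails, $d\le2p$ | prices | $\varepsilon^{-2-d/(2p')}$ |
| Power tails, $d>2p$ | prices | $\varepsilon^{-1-d/(2p)-d/(2p')}$ |

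## 4. Polynomials on a heavy-tailed sample

We fix a date $t_n$ and write $f=f_{t_n}$. We recall the inequalities of Bernstein, Markov and Bernstein–Walsh [14]. If a univariate polynomial $q$ of degree at most $k$ is bounded by $1$ on $[-1,1]$, then
$$|q'(u)|\le\min\Big\{\frac k{\sqrt{1-u^2}},\,k^2\Big\}\quad(|u|\le1),\qquad |q(z)|\le|z+\sqrt{z^2-1}|^k\quad(z\in\mathbb C).\tag{4.1}$$
The root is chosen to make the modulus at least $1$. The last bound is at most $\exp(k\sqrt{2|z+1|})$, and it is at most $(2|z|)^k$ for real $z$ with $|z|\ge1$.

### 4.1. The region where the sample is dense

For $\varepsilon>0$, put
$$\Omega_\varepsilon=\{y:\ e^y\in I,\ f(y)\ge N^{d\kappa-1+\varepsilon}\}.$$
On this set the sample controls a polynomial pointwise. The usual stability results for least squares, such as [4], compare empirical and population norms, and are of no use here because the latter may be infinite.

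**Lemma 6.** *With high probability, the following holds for all $Q\in\mathcal P_K$ and all $y$ with $y+[-1,1]^d\subset\Omega_\varepsilon$:*
$$|Q(e^y)|\le2\max\{|Q(x^{(i)})|:\ 1\le i\le N,\ x^{(i)}\in I\}.$$

*Proof.* Put $s=1/(30dK)$, and consider a grid of mesh $s/3$ in $\mathbb R^d$. Each cell contained in $\Omega_\varepsilon$ has probability at least $N^{-1+\varepsilon/2}$. So there are at most $N$ such cells, and with high probability each of them contains one of $y^{(1)},\dots,y^{(N)}$. Assume this event.

For $u\in[-1,1]^d$, let $x(u)_j=e^{y_j}(1+u_j/2)$ and
$$F(u)=Q(x(u))\prod_j(1-u_j^2)^{3K}.$$
We may assume that $Q\ne0$. Let $|F|$ attain its maximum $\|F\|$ at $u^*$. By (4.1), as a function of a single $u_j$, the maximum of $|Q(x(u))|$ on $[-1,1]$ is at most $4^K$ times its maximum on $[-1/2,1/2]$. Hence $|u_j|\ge3/4$ implies
$$|F(u)|\le4^K(7/12)^{3K}\|F\|<\|F\|,$$
and so $u^*\in[-3/4,3/4]^d$.

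The degree of $F$ in each variable is at most $7K$, so that $|\partial_jF|\le15K\|F\|$ on $[-7/8,7/8]^d$. Consequently, $|F|\ge\|F\|/2$ on $u^*+[-s,s]^d$. The image of this cube under $u\mapsto\log x(u)$ is a box in $y+[-1,1]^d$ with sides at least $2s/3$. It contains a grid cell, hence some $y^{(i)}$. It follows that $|Q(e^y)|=|F(0)|\le\|F\|\le2|Q(x^{(i)})|$. ∎

### 4.2. The region where the sample is sparse

The next result is the key to the upper bounds. It says that the samples beyond the levels $N^{\rho_j}$ do not hinder approximation, however large they are.

**Proposition 7.** *Suppose that $0<2\varepsilon<\min_j\lambda_j$. Put $\delta_j=N^{-\lambda_j+2\varepsilon}$, and fix the constants $c_\nu$ in (2.3). With high probability, for every $G$ satisfying (2.3) there is $Q\in\mathcal P_K$ such that $|Q-G|\le1/N$ at all retained points among $x^{(0)},\dots,x^{(N)}$.*

*Proof.* Choose $\zeta>0$ with $4\zeta<\varepsilon$ and $4d\zeta<\varepsilon\min_jp_j$. Put
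$$R_j=N^{\rho_j+\varepsilon},\qquad k=\lceil N^{\kappa-2\zeta}\rceil,\qquad k'=\lceil N^{\kappa-\zeta}\rceil,\qquad r=N^{-\kappa+3\zeta}\le1 .$$
We have $M=N^{\kappa-\varepsilon/2}$ in (2.4). So there is $Q_0\in\mathcal P_k$ with $|Q_0-G|\le N^{-2}$ on $\prod_j[0,R_j]$. We will correct $Q_0$ at the points outside this box.

*Step 1: The nodes are sparse.* Let $\sigma(x)=\sum_jx_j/R_j$. Call a retained sample point a *node* if $\sigma>1/4$ there. Two nodes are *neighbors* if their logarithms are at distance at most $r$ in the maximum norm.

A node has $x_j>R_j/(4d)$ for some $j$. Since $x_j\le b_j$, this forces $\beta_j>\rho_j$, hence $p_j\rho_j=1-d\kappa$. By (3.1), $f\le N^{d\kappa-1-4d\zeta}$ on the region where nodes can lie. Given one sample point, any other one is therefore a node at logarithmic distance at most $r$ with probability at most $2^dN^{-1-d\zeta}$.

Let $J=\lceil2/(d\zeta)\rceil$. By union bounds, the following hold with high probability:

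- every node has at most $J$ neighbors;
- $|y_j^{(i)}|\le c\log N$ for all $i$ and $j$;
- $|y_1^{(i)}-y_1^{(i')}|\ge N^{-3}$ for all $i\ne i'$.

We assume this event, which does not depend on $G$.

*Step 2: Rational interpolation at the nodes.* Let $T_k$ be the Chebyshev polynomial, $s=r/10$ and
$$T(u)=T_k(1+s^2-u^2)/T_k(1+s^2).$$
This is a needle polynomial in the sense of [8]. It satisfies $T(0)=1$ and $|T|\le1$ on $[-1,1]$. As $\cosh s\le1+s^2$, we also have
$$|T(u)|\le2e^{-ks}\le2\exp(-N^\zeta/10),\qquad s\le|u|\le1 .$$

For a node $x^{(i)}$, put $l=\lfloor y_j^{(i)}\rfloor$ and
$$v_{ij}(x)=\frac{x_j}{x_j+e^l}-\frac{x_j^{(i)}}{x^{(i)}_j+e^l}.$$
The logistic function is increasing, with slope at least $1/10$ on $[-1,2]$. Hence, on the positive orthant,
$$\tfrac1{10}\min\{1,|\log x_j-y_j^{(i)}|\}\le|v_{ij}(x)|\le1 .$$
Define
$$\ell_i(x)=\prod_jT(v_{ij}(x))\prod_{i'}\frac{v_{i1}(x^{(i')})-v_{i1}(x)}{v_{i1}(x^{(i')})},$$
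where $i'$ runs over the neighbors of $i$.

Then $\ell_i(x^{(i)})=1$, and $|\ell_i|\le(10N^3)^J$ on the orthant. Moreover, $\ell_i$ vanishes at the neighbors of $x^{(i)}$, and at all remaining nodes
$$|\ell_i|\le2(10N^3)^J\exp(-N^\zeta/10)\le1/(2N).$$
The matrix $(\ell_i(x^{(i')}))$ thus has unit diagonal, and its off-diagonal row and column sums are at most $1/2$. So any data $|z_i|\le1$ at the nodes are interpolated by a linear combination $\ell$ of the $\ell_i$ with $|\ell|\le N^c$ on the orthant.

*Step 3: Clearing the denominators.* Put
$$\Lambda_0(x)=\prod_j\ \prod_{|l|\le c\log N}(1+e^{-l}x_j)^{2k+J},\qquad\Lambda=(2\sigma)^{k'}\Lambda_0,$$
where the range of $l$ includes all the integers used in Step 2. Then $\Lambda\ell$ is a polynomial of degree at most $k'+ck\log N\le K$. At every sample point,
$$1\le\Lambda_0\le\exp(ck\log^2N),\qquad |G-Q_0|\le\exp(ck\log N).$$
The second estimate follows from (4.1) on the ray through that point.

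Prescribe the data $z_i=(G-Q_0)(x^{(i)})/\Lambda(x^{(i)})$ at the nodes with $\sigma>1$, and $z_i=0$ at the other nodes. Since $k'/k$ grows like a power of $N$, we have $|z_i|\le1$. Let
$$Q=Q_0+\Lambda\ell .$$
At the nodes with $\sigma>1$ we have $Q=G$, and at the other nodes $Q=Q_0$. At the remaining retained points, $\sigma\le1/4$, whence
$$|Q-Q_0|\le2^{-k'}\exp(ck\log^2N)N^c\le N^{-2}.$$
Points with $\sigma\le1$ lie in $\prod_j[0,R_j]$, where $|Q_0-G|\le N^{-2}$. This completes the proof. ∎

## 5. Lower bounds: The single-period problem

### 5.1. Test options and first steps of the proof

In this section we work at the date $t_{m-1}$. Fix a coordinate $j$, and let
$$h_m(x)=\tfrac12+\tfrac14\cos(\log x_j).$$
An infinitely divisible characteristic function has no zeros, so
$$g(x):=C_{m-1}(x)=\tfrac12+\theta\cos(\log x_j+\varphi_0)$$
for some $\varphi_0$ and $0<\theta\le1/4$. For $0<s<1/4$, consider the two options with $h_{m-1}=g\pm s$ and $h_n=0$ for $n<m-1$. Both lead to the same regression at $t_{m-1}$. Put
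$$Z=\hat C_{m-1}(x^{(0)})-g(x^{(0)}).$$

The first option should always be exercised at $t_{m-1}$, and the algorithm loses $s$ if $Z>s$. The second should never be exercised there, and the algorithm loses $s$ if $Z<-s$. Stopping earlier pays nothing. Considering $V_0-\mathbf E\hat V_0$ for both options, we find
$$\mathcal E_N\ge\frac s2\,\mathbf P[|Z|>s].\tag{5.1}$$
Only the regression at $t_{m-1}$ enters here. All our lower bounds therefore remain true if a single set of paths is used for all the regressions, and a new set for the final average.

Since $g\ge1/4$ and $\hat C_{m-1}$ vanishes outside $I$, we obtain
$$\mathcal E_N\ge c\,\mathbf P[x^{(0)}\notin I].\tag{5.2}$$

**Lemma 8.** *For $0<u\le1$,*
$$\mathcal E_N\ge c\sqrt u\ \mathbf P[H_{00}\ge u].\tag{5.3}$$
*Moreover,*
$$\mathcal E_N\ge cD/N.\tag{5.4}$$

*Proof.* The conditional variance of $h_m(S_{t_m})$ given $S_{t_{m-1}}=x$ is a positive, continuous and periodic function of $\log x_j$. It is thus at least $\sigma_0^2$ for some $0<\sigma_0\le1/4$.

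Condition on all $x^{(i)}$, and suppose that $H_{00}\ge u$. If the regression is singular, then $|Z|\ge1/4$. Otherwise, (2.2) gives
$$Z=z_0+\sum_{i\geq1}\omega_i\xi_i,\qquad \sum_{i\geq 1}\omega_i^2=\frac{H_{00}}{1-H_{00}}\ge u .$$
Here $z_0$ and $\omega_i$ are constants, and the $\xi_i$ are independent, centered and bounded by $1$, with variances at least $\sigma_0^2$. Hence, conditionally,
$$\mathbf EZ^2\ge z_0^2+\sigma_0^2\sum_i\omega_i^2,\qquad \mathbf EZ^4\le8z_0^4+24\Big(\sum_i\omega_i^2\Big)^2\le c(\mathbf EZ^2)^2 .$$
By the Paley–Zygmund inequality, $|Z|>\sigma_0\sqrt u/2$ with conditional probability at least $c$. Now (5.3) follows from (5.1).

Dividing (5.3) by $\sqrt u$ and integrating over $u$ yields $\mathcal E_N\ge c\,\mathbf EH_{00}$. If $N'$ of the $N+1$ points are retained, then almost surely
$$\operatorname{tr}H=\min\{D,N'\}\ge DN'/(N+1).$$
So $\mathbf EH_{00}\ge D\,\mathbf P[x^{(0)}\in I]/(N+1)$. Together with (5.2), this proves (5.4). ∎

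From (3.3), (5.2) and (5.4) we conclude that
$$\mathcal E_N\ge N^{-\gamma_0-o(1)}.\tag{5.5}$$

### 5.2. The resolution bound

We now prove part (i) of Theorem 3 and the bound with exponent $p_j'\lambda_j$. In view of (5.5), two cases have to be considered. In both, $\varepsilon>0$ is small and $R=N^{\rho_j-\varepsilon}$.

*Case 1: $\lambda_j<0$.* By (5.2), we may assume that $b_l\ge e^3$ for all $l$. Take $2\varepsilon<-\lambda_j$ and $\delta=e$.

*Case 2: $0\le p_j'\lambda_j<\gamma_0$.* Then all $\alpha_l$ and $\rho_l$ are positive. Take $\varepsilon<\rho_j$ with $p_j'(\lambda_j+2\varepsilon)<\gamma_0$, and $\delta=N^{-\lambda_j-2\varepsilon}$.

In both cases $K^2\delta/R\le N^{-\varepsilon+o(1)}$. Consider the tube
$$\{y:\ \log\delta\le y_j\le\log R,\quad 1\le y_l\le2\text{ for }l\ne j\}.$$
By (3.2) and $\gamma_0\le p_j\rho_j\le1-d\kappa$, its unit neighborhood in the maximum norm lies in $\Omega_{\varepsilon'}$ for some $\varepsilon'>0$. The squares of the fitted values sum to at most $\sum_i(Y^{(i)})^2\le N$. So Lemma 6 shows that, with high probability, $|\hat Q_{m-1}(e^y)|\le2\sqrt N$ on the tube. Assume this event, which is independent of $x^{(0)}$.

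Fix an integer $\nu\ge1/\varepsilon$, and put $B=e^{(\nu+2)\pi}$. Freeze the coordinates $x_l\in[e,e^2]$, $l\neq j$. Let $q$ be the Taylor polynomial of degree $\nu-1$ of $\hat Q_{m-1}$ at $x_j=\delta$. Applying Markov's inequality $\nu$ times on $[\delta,R]$, we get
$$|\hat Q_{m-1}-q|\le2\sqrt N\Big(\frac{2K^2B\delta}{R-\delta}\Big)^\nu=o(1)\qquad\text{for }\delta\le x_j\le B\delta .$$

In the variable $\log x_j$, this range contains $\nu+1$ consecutive intervals of length $2\pi/3$ on which $g-1/2$ is alternately $\ge\theta/2$ and $\le-\theta/2$. The polynomial $q-1/2$ cannot change its sign $\nu$ times. Hence $|q-g|\ge\theta/2$ on the whole of one of these intervals, and there $|\hat Q_{m-1}-g|>\theta/4$.

We integrate over the frozen coordinates and use (3.2). This shows that $\mathbf P[|Z|>\theta/4]$ is at least $c$ in Case 1, and at least $N^{-p_j'(\lambda_j+2\varepsilon)-o(1)}$ in Case 2. By (5.1), part (i) follows. Letting $\varepsilon\to0$ in Case 2, we obtain
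$$\mathcal E_N\ge N^{-\min\{\gamma_0,\ \min_jp_j'\lambda_j\}-o(1)}\qquad\text{if all }\lambda_j\ge0.\tag{5.6}$$

### 5.3. The variance bound

If $\gamma_0=0$ or some $\lambda_j=0$, then (5.6) is already the lower bound of Theorem 3. So suppose that all these numbers are positive, and take $\varepsilon$ and $\delta_j$ as in Proposition 7.

With probability at least $c$, we have $x^{(0)}\in[1,2]^d\subset I$. Let $\psi$ be smooth and supported in $[-1/2,1/2]$, with $0\le\psi\le\psi(0)=1$. The function
$$G(x)=\prod_j\psi\Big(\big(\sqrt{x_j}-\sqrt{x_j^{(0)}}\big)\big/\sqrt{\delta_j}\Big)$$
then satisfies (2.3), uniformly in $x^{(0)}$.

Put $\Delta=\prod_j\sqrt{\delta_j}$, and note that $N\Delta\ge1$. The support of $G$ has probability at most $c\Delta$. With conditional probability at least $1/2$, it therefore contains at most $cN\Delta$ sample points. Proposition 7 provides $Q\in\mathcal P_K$ with $Q(x^{(0)})\ge1/2$ and $|[Q]|^2\le cN\Delta$.

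By (2.1), we have $H_{00}\ge c/(N\Delta)$ with probability bounded away from zero. Now (5.3) gives $\mathcal E_N\ge c(N\Delta)^{-1/2}$. Letting $\varepsilon\to0$, we get the exponent $\frac12-\frac14\sum_j\lambda_j$. Together with (5.6), this proves all lower bounds in Theorem 3.

### 5.4. Side remark: Compound Poisson models

The window of degrees in Corollary 4 is never empty. Without a density, it can be.

**Proposition 9.** *Let the coordinates of $X$ be independent compound Poisson processes with exponentially distributed jumps of rate $p>1$, with the drift that makes the assets martingales. If $d>1+2p$, then the untruncated algorithm has $\liminf\mathcal E_N>0$ for every choice of $K=K(N)$.*

*Proof.* The law of $X_{t_{m-1}}$ has an absolutely continuous part of positive mass. Thus $\mathbf E\operatorname{tr}H\ge cD$, and the proof of Lemma 8 applies. If $\mathcal E_N\to0$ along a subsequence, then $D/N\to0$ along it, and we may assume that $K=N^{\kappa+o(1)}$ with $\kappa\le1/d<1/(1+2p)$.

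The paths on which only the first asset has jumped lie on a line. On it, $y_1$ has a subprobability density of at least $ce^{-py_1}$ for $y_1\ge0$. The proof of Lemma 6 uses only such a lower bound. Its one-dimensional version shows that, with high probability, $|\hat Q_{m-1}|\le2\sqrt N$ on this line for $e\le x_1\le N^{(1-\kappa)/p-\varepsilon}$. Since $2\kappa<(1-\kappa)/p$, the argument of Case 1 in Section 5.2 gives $\mathcal E_N\ge c$, a contradiction. ∎

## 6. Upper bounds: The multi-period problem

We return to an arbitrary date $t_n$ and estimate the terms in Lemma 1. The bound $\mathbf EH_{00}\le D/(N+1)$, which sufficed for Theorem 2, is now too crude, because most of the leverage may be carried by a few extreme points.

**Lemma 10.** *If all $\lambda_j\ge0$, then*
$$\mathbf E\sqrt{H_{00}}\le N^{-\gamma_1+o(1)},\qquad\gamma_1=\min\Big\{\gamma_0,\ \frac12-\frac14\sum_j\lambda_j\Big\}.$$

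*Proof.* We may assume that $\gamma_0>0$, and we fix $0<\varepsilon<\gamma_0$. Partition $\mathbb R^d$ into the cubes $U=y+[0,1)^d$, $y\in\mathbb Z^d$, and write $f(y)=N^{-\varphi}$. Since $f$ is bounded, $\varphi\ge-o(1)$. Call $U$ *inner* if $\varphi\le\gamma_0-\varepsilon$ and $y_j\ge\log a_j+1$ for all $j$.

By (3.1), a ball of radius $c\log N$ contains all inner cubes, and its complement has probability $O(1/N)$. Thus there are $O(\log^dN)$ inner cubes. By (3.2) and (3.3), the other cubes have total probability at most $N^{-\gamma_0+\varepsilon+o(1)}$. As $H_{00}\le1$, it remains to estimate the contribution of one inner cube $U$. The estimates below are uniform in $U$.

*Step 1: Bounds along the axes.* Put
$$L_j=N^{\rho_j-(\varphi+\varepsilon)/p_j}\ge1 .$$
For each $j$, consider the points $y+\log z$ with $z_j\in[1,1+L_j]$ and $z_l\in[1,e]$ for $l\ne j$. We claim that their unit neighborhoods lie in $\Omega_{\varepsilon/2}$.

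Indeed, (3.1) gives $y_l\le(\varphi/p_l+o(1))\log N$ for all $l$. So on these neighborhoods the $l$th coordinate is at most $(\rho_l-\varepsilon/p_l+o(1))\log N<\log b_l$, for every $l$ including $j$. It is at least $\log a_l$ because $U$ is inner. By (3.2), the density there is at least
$$N^{-\varphi-o(1)}L_j^{-p_j}=N^{-p_j\rho_j+\varepsilon-o(1)}\ge N^{d\kappa-1+\varepsilon/2}.$$

Assume the event of Lemma 6 for $\Omega_{\varepsilon/2}$. Let $Q\in\mathcal P_K$ satisfy $|[Q]|\le1$, and put $F(z)=Q(e^{y_1}z_1,\dots,e^{y_d}z_d)$. Then $|F|\le2$ at all the points $z$ just described.

*Step 2: The local dimension.* Keep $z_l\in[1,e]$ for $l\ne j$. By (4.1), we have $|F|\le2\exp(cK/\sqrt{L_j})$ for $z_j$ in the Bernstein ellipse of $[1,e]$ with parameter $2$. The $k$th Chebyshev coefficient of $F$ in the variable $z_j\in[1,e]$ is therefore at most $4\cdot2^{-k}\exp(cK/\sqrt{L_j})$ in modulus. Let $\Pi_j$ truncate this expansion at degree
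$$k_j=\lceil c(K/\sqrt{L_j}+\log N)\rceil .$$
For $c$ large enough, $|F-\Pi_jF|\le N^{-d-1}$ on $[1,e]^d$.

On polynomials of degree at most $K$ in $z_j$, the operator $\Pi_j$ has norm at most $2K+1\le3N$ with respect to the supremum norm. By telescoping,
$$|F-\Pi_1\cdots\Pi_dF|\le1/N\quad\text{on }[1,e]^d .$$
So on $\exp(U)$, every such $Q$ is within $1/N$ of a fixed linear space of dimension
$$D_U=\prod_j(k_j+1)\le N^{\sum_j(\lambda_j+(\varphi+\varepsilon)/p_j)/2+o(1)}.$$
Here we have used that $\lambda_j\ge0$.

*Step 3: The leverage of the cube.* Take an orthonormal basis of $\mathcal L$, and restrict its vectors to the indices $i$ with $y^{(i)}\in U$. The squared norms of the restricted vectors sum to $\sum_{i:\,y^{(i)}\in U}H_{ii}$. Split each of them into its projection onto the space from Step 2, evaluated at these points, and a remainder. The projections contribute at most $D_U$, and the remainders at most $(N+1)^2/N^2$.

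By exchangeability, and since $\operatorname{tr}H\le N+1$ on the exceptional event,
$$\mathbf E[H_{00}\mathbf 1_U(y^{(0)})]\le cD_U/N .$$
The cube $U$ has probability at most $cN^{-\varphi}$. The Cauchy–Schwarz inequality yields
$$\big(\mathbf E[\sqrt{H_{00}}\,\mathbf 1_U(y^{(0)})]\big)^2\le N^{\Psi(\varphi)+c\varepsilon+o(1)},\qquad\Psi(\varphi)=-\varphi-1+\frac12\sum_j\Big(\lambda_j+\frac\varphi{p_j}\Big),$$
with $c$ independent of $\varepsilon$.

The function $\Psi$ is affine, and $\Psi(0)\le-2\gamma_1$. Since $\gamma_0/p_j\le\rho_j$ and $\lambda_j+\rho_j=2\kappa$, we also have
$$\Psi(\gamma_0)\le-\gamma_0-(1-d\kappa)\le-2\gamma_0 .$$
Thus $\Psi\le-2\gamma_1$ on $[0,\gamma_0]$. Sum over the inner cubes and let $\varepsilon\to0$. ∎

*End of the proof of Theorem 3.* It remains to show the upper bound in (iii), since (ii) is the special case in which $\gamma'=\gamma$. We may assume that $\gamma'>0$. Then $\kappa<1/d$ and all $\lambda_j>0$, so that Lemma 1 and Proposition 7 apply.

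By (3.3), $\mathbf P[x^{(0)}\notin I]\le N^{-\gamma_0+o(1)}$. Lemma 10 takes care of the leverage term.

For the last term, let $g\in\mathcal G_n$, and define $G$ by (2.5) with $\delta_j=N^{-\lambda_j+2\varepsilon}$. If $\lambda_j>\alpha_j$ and $\varepsilon$ is small, then $\delta_j\le a_j$. Hence $G=g$ at all retained points, except those with $x_j<\delta_j$ for some $j$ with $\lambda_j\le\alpha_j$. Proposition 7 and (3.3) give, uniformly in $g$,
$$\frac{\mathbf E\operatorname{dist}([g],\mathcal L)^2}{N+1}\le\frac cN+\sum_{j:\,\lambda_j\le\alpha_j}N^{-p_j'(\lambda_j-2\varepsilon)+o(1)} .$$
Insert these estimates into Lemma 1, note that $\gamma'\le1/2$, and let $\varepsilon\to0$. ∎

## 7. Conclusion

The question in [6] was how much the size of the truncation intervals matters. For the models considered here, the answer is given by (1.1) and Corollary 5. A narrow box causes a bias. A wide box calls for a degree of order $\sqrt{R/a}$, and the corresponding basis functions have to be paid for in paths. The upper truncation is dispensable, because the regression imposes its own at the level $(N/K^d)^{1/p}$.

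No choice of box or degree restores the Monte Carlo exponent, and the loss grows with the number of assets. Bounded support is therefore not a harmless assumption when rates are at stake. The loss is avoided by regressing on polynomials in the log-prices.

Our results concern exponents and the worst case over bounded payoffs. For a particular option, a margin condition as in [1] can improve the rate. Two questions remain open. The first is the exact exponent when $\gamma'<\gamma$, which can happen only if the box contains prices too small to be resolved. The second is whether the upper bounds persist when the same paths are used at all dates.
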